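\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand\DD{\mathbb{D}}
\newcommand\TT{\mathbb{T}}
\newcommand\HH{\mathbb{H}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\cL{\mathcal{L}}
\newcommand\cF{\mathcal{F}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}
\newcommand\dist{\operatorname{dist}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}

\title{Orthogonal Rational Functions on the Unit Circle:\\ Balancing the Poles between the Two Sides of the Circle}
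\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each pole of a system of orthogonal rational functions on the unit circle may be replaced by its reflection in the circle. This does not change the quadrature formulas, but it changes approximation errors and the decay of the resolvent of the shift, and alternating between the two sides can be exponentially worse than the best choice. We prove that the zeros of any finite Blaschke product can be divided between two factors whose log moduli differ, everywhere in the disk, by at most an absolute constant times the largest contribution of a single zero. For a fixed degree this gives one choice of sides that is nearly optimal for all measures and all Cauchy kernels away from the poles. It also gives Hoffman's factorization with exponent one. The estimate cannot in general hold for all degrees simultaneously. Nevertheless, one infinite sequence of sides always keeps the difference bounded on compact sets away from the poles, although no deterministic rule with bounded look-ahead does so for all pole sequences.
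\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification:} 42C05; 30J10; 41A20; 11K38

\section{Introduction}

Orthogonal Laurent polynomials on the unit circle are obtained by adding, in each step, a pole at the origin or a pole at infinity. The order of these choices determines the shape of the matrix that represents the shift operator \cite{CD}, and strict alternation gives the five-diagonal CMV matrix, whose bandwidth is minimal \cite{CMV}. For orthogonal rational functions (ORF) \cite{BGHN}, the pair $0,\infty$ is replaced in step $k$ by a point $\alpha_k$ of the unit disk and its reflection $1/\overline\alpha_k$. The alternating choice was studied by Vel\'azquez \cite{Vel}.

Bultheel, Cruz-Barroso and Lasarow \cite{BCL} developed the theory for an arbitrary choice of sides. They showed that the rational Szeg\H{o} quadrature formulas and the spectra of the truncated matrices are the same for all choices. They concluded that, for quadrature, nothing is gained by departing from the alternating choice, which is traditionally called balanced.

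In this paper we ask which choice is best for the quantities that do depend on the sides. A choice of sides splits the Blaschke product with zeros $\alpha_1,\ldots,\alpha_n$ into two factors $B_n^+$ and $B_n^-$. We shall see that one factor governs the approximation of singularities inside the circle, and the other that of singularities outside. They also govern the decay of the resolvent of the shift below and above the diagonal. So one wants $|B_n^+|$ and $|B_n^-|$ to be nearly equal. If all $\alpha_k=0$, alternation gives $|z|\le|B_n^+(z)/B_n^-(z)|\le|z|^{-1}$. If the $\alpha_k$ vary, alternation may leave an exponentially large quotient, and it is not clear that any choice is good at all points $z$ at once.

Our main result (Theorem~\ref{thmmain}) is that such a choice exists for every fixed $n$. There is an absolute constant $C_*$ such that for arbitrary $\alpha_1,\ldots,\alpha_n$ the sides can be chosen with
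\begin{gather}\label{eqintro}
\varrho_n(z)^{C_*}\le\left|\frac{B_n^+(z)}{B_n^-(z)}\right|\le\varrho_n(z)^{-C_*},\qquad
\varrho_n(z)=\min_{k\le n}\left|\frac{z-\alpha_k}{1-\overline\alpha_kz}\right|,\qquad |z|<1.
\end{gather}
Apart from the value of $C_*$, this is the estimate that holds in the CMV case, and it is best possible.

The closest earlier result that we know is Hoffman's factorization \cite{Hof} (see also \cite{Gar}). Given $\delta>0$, a Blaschke product can be written as $B_1B_2$ with $a|B_1|^{1/b}\le|B_2|\le a^{-1}|B_1|^b$ at pseudohyperbolic distance at least $\delta$ from the zeros, where $a,b>0$ depend on $\delta$. This bounds the \emph{ratio} of the logarithms when they are large, whereas \eqref{eqintro} bounds their \emph{difference}. It yields $b=1$ and $a=\delta^{C_*}$, with one factorization for all $\delta$. For entire functions, splittings into two almost equal factors outside an exceptional set were obtained by Yulmukhametov \cite{Yul97,Yul99}.

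Inequality \eqref{eqintro} is a statement of discrepancy theory, and for points at comparable distances from the circle we use the rounding method of Beck and Fiala \cite{BF}. The difficulty is that arbitrarily many scales can contribute equally at the same point $z$, so that the rounding errors add up. The recently proved Koml\'os conjecture \cite{GFL} does not apply directly either: after each constraint is divided by its largest term, the columns have no bound in Euclidean norm. We shall combine the points into clusters whose potential has a definite sign, and let the small clusters correct the large ones.

The sides in \eqref{eqintro} depend on $n$, whereas the recurrence relation of the ORF needs a Newtonian sequence, that is, one sequence for all degrees. We show that \eqref{eqintro} cannot in general hold for all degrees at once. However, a theorem of Beck \cite{Beck81,Beck17} implies that a Newtonian choice can keep $|B_n^+/B_n^-|$ bounded above and below on compact sets away from the poles.

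The paper is organized as follows. Section~\ref{secnot} fixes the notation, and Section~\ref{secres} identifies what depends on the sides. Points in one layer are treated in Section~\ref{seclayer}, and the layers are linked in Section~\ref{seccells}. The main theorem and its consequences are in Section~\ref{secmain}. Newtonian sequences are the subject of Section~\ref{secnewton}.

\section{Basic definitions and notation}\label{secnot}

Let $\DD$ be the open unit disk, $\TT$ the unit circle and $\mu$ a probability measure on $\TT$ with infinite support. Fix points $\alpha_k\in\DD$, not necessarily distinct, and put $\zeta_k(z)=(z-\alpha_k)/(1-\overline\alpha_kz)$. As in \cite{BCL}, each $\gamma_k$ is either $\alpha_k$ or $1/\overline\alpha_k$, and the $k$th pole is $1/\overline\gamma_k$. We write $\eps_k=1$ in the first case and $\eps_k=-1$ in the second, and we set
\begin{gather*}
B_n^\pm=\prod_{k\le n,\ \eps_k=\pm1}\zeta_k,\qquad B_n=B_n^+B_n^-.
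\end{gather*}
Let $\cL_n^\alpha$ consist of the functions $p(z)/\prod_{k\le n}(1-\overline\alpha_kz)$ with $\deg p\le n$. The first $n+1$ ORF for the sequence $\gamma$ span $\cL_n^\gamma=\cL_n^\alpha/B_n^-$ \cite[Lemma~3.1]{BCL}. We denote by $\Pi_n$ the orthogonal projection of $L^2_\mu$ onto $\cL_n^\gamma$, and by $\cT$ the multiplication by $z$.

With the Green function $g(z,a)=\log|(1-\overline az)/(z-a)|$ we define
\begin{gather*}
u_n(z)=\sum_{k\le n}\eps_kg(z,\alpha_k)=\log\left|\frac{B_n^-(z)}{B_n^+(z)}\right|,\qquad
t_n(z)=\max_{k\le n}g(z,\alpha_k)=\log\frac1{\varrho_n(z)}.
\end{gather*}
Estimates for such sums are understood away from their singularities.

These quantities are conformally invariant, and most proofs take place in the upper half-plane $\HH$. There we write $y=\Im z$, and we have
\begin{gather}\label{eqg}
g(z,a)=\log\left|\frac{z-\overline a}{z-a}\right|=\frac12\log\left(1+\frac{4y\Im a}{|z-a|^2}\right),\qquad
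\frac{2y\Im a}{|z-\overline a|^2}\le g(z,a)\le\frac{2y\Im a}{|z-a|^2}.
\end{gather}
If $f$ is a finite real combination of Green functions of $\HH$, we put $\widehat f(z)=f(z)/y$, extended to $\RR$ by continuity. The \emph{layer of height $h$} is the strip $h/2<\Im a\le h$. Finite sets of points are counted with multiplicity. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Approximation errors and resolvent blocks}\label{secres}

For $w\in\DD$ let $\cR=(\cT-w)^{-1}$ be the multiplication by the Cauchy kernel $e_w(z)=1/(z-w)$. In the ORF basis, $(I-\Pi_n)\cR\Pi_m$ and $\Pi_m\cR(I-\Pi_n)$ are opposite off-diagonal blocks of $\cR$.

\begin{Proposition}\label{propres}
Let $0\le m\le n$ and $w\in\DD\setminus\{\alpha_1,\ldots,\alpha_n\}$. There is a number $N_{mn}(w)>0$, which depends on $\mu$ but not on the sides, such that
\begin{gather*}
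\|(I-\Pi_n)\cR\Pi_m\|=N_{mn}(w)\left|\frac{B_n^-(w)}{B_m^-(w)}\right|,\qquad
\|\Pi_m\cR(I-\Pi_n)\|=N_{mn}(w)\left|\frac{B_n^+(w)}{B_m^+(w)}\right|.
\end{gather*}
\end{Proposition}

\begin{proof}
If $f\in\cL_m^\gamma$, then $(f-f(w))e_w\in\cL_m^\gamma$, so that $(I-\Pi_n)\cR f=f(w)(I-\Pi_n)e_w$. Since $|B_m^-|=1$ on $\TT$, the norm of the evaluation at $w$ on $\cL_m^\gamma$ is $|B_m^-(w)|^{-1}$ times its norm on $\cL_m^\alpha$. Because $(B_n^--B_n^-(w))e_w\in\cL_n^\alpha$, we also have
\begin{gather*}
\dist(e_w,\cL_n^\gamma)=\dist(B_n^-e_w,\cL_n^\alpha)=|B_n^-(w)|\dist(e_w,\cL_n^\alpha).
\end{gather*}
This gives the first formula. For the second one, take the adjoint and apply complex conjugation on $\TT$. The latter turns $\cR^*$ into $\cR$ and $\cL_n^\alpha/B_n^-$ into $\cL_n^\alpha/B_n^+$.
\end{proof}

Thus the product of the two norms does not depend on the sides, while the larger one is
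\begin{gather}\label{eqLambda}
\Lambda_{mn}^\gamma(w)=N_{mn}(w)\left|\frac{B_n(w)}{B_m(w)}\right|^{1/2}\exp\left(\tfrac12|u_n(w)-u_m(w)|\right).
\end{gather}
In particular, $\Lambda_{0n}^\gamma(w)$ is the larger of the errors of the $n$th partial sums of the ORF expansions of $e_w$ and $\overline{e_w}$. The sides enter only through the last factor of \eqref{eqLambda}, which is the same for all measures.

\begin{Example}
Let $\alpha_k=(-1)^kr$ with $0<r<1$. Alternating sides give $|u_{2n}(w)|=n|g(w,r)-g(w,-r)|$. The periodic pattern $+,+,-,-$ gives $|u_n|\le2t_n$ for all $n$. So alternation loses an exponential factor at every $w\ne\pm r$ with $\Re w\ne0$.
\end{Example}

\section{Points in one layer}\label{seclayer}

In this section and the next one we work in $\HH$.

\begin{Lemma}\label{lemlayer}
If a finite set $A$ lies in one layer, then there are signs with
\begin{gather*}
\Big|\sum_{a\in A}\eps_ag(z,a)\Big|\le C_0\max_{a\in A}g(z,a),\qquad z\in\HH,
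\end{gather*}
where $C_0$ is an absolute constant.
\end{Lemma}

\begin{proof}
Let $V$ be the $7$-dimensional space spanned by $1$ and the functions $(\Im a)p(a)$, where $p$ is a real polynomial of degree at most $2$ in $\Re a$ and $\Im a$. Take a half-open square $S_0\supset A$ and its dyadic subsquares. Start with $\theta_a=0$ for all $a\in A$, and with a generation in which no square contains two different points of $A$. Treat the squares from this generation up to $S_0$ as follows. As long as more than seven points of $S$ have $|\theta_a|<1$, move these $\theta_a$ along a line on which $\sum\theta_af(a)$ is constant for all $f\in V$, until one more of them reaches $\pm1$. At the end, round the remaining coordinates to $\pm1$. This defines the signs.

Let $\nu=\sum\eps_a\delta_a$, and let $\nu_S$ be the change of $\sum\theta_a\delta_a$ made in $S$. In the starting generation $\nu_S=0$, and we put $\nu_S=0$ in the finer ones. In any other square at most $28$ coordinates move. Hence $\nu_S$ annihilates $V$, and for every dyadic $S$ we have, in total variation,
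\begin{gather}\label{eqnu}
\|\nu_S\|\le56,\qquad \Big\|\nu|_S-\sum_{S'\subseteq S}\nu_{S'}\Big\|\le14.
\end{gather}

Fix $z\notin A$ and let $h$ be the height of the layer. Put $d=\dist(z,A)$, $t=\max_ag(z,a)$, $R=|z-a|$ and $\Phi(r)=hy/(r+y)^2$. Call a square $S$ of side $\ell$ \emph{far} if $D_S=\dist(z,S)\ge\ell$. By \eqref{eqg},
\begin{gather*}
g(z,a)=(\Im a)\psi(a),\qquad \psi(a)=2y\int_0^1\frac{\dd s}{q_s(a)},\qquad q_s(a)=R^2+4sy\Im a.
\end{gather*}
Considering $R\le y/2$ and $R>y/2$ separately, we find $q_s\ge(R^2+sy^2)/5$ on $\HH$. So $|\nabla q_s|\le Cq_s^{1/2}$ and $|\nabla^3(1/q_s)|\le Cq_s^{-5/2}$, which gives $|\nabla^3\psi|\le CyR^{-3}(R+y)^{-2}$. Taylor's formula on $S\cap\HH$ now yields
\begin{gather*}
\Big|\int g(z,\cdot)\dd\nu_S\Big|\le C(\ell/D_S)^3\Phi(D_S)\qquad\text{for far }S.
\end{gather*}
There are at most $C(r/\ell)^2$ far squares of side $\ell$ with $r\le D_S<2r$. Summing over $\ell$, these squares contribute at most $C\Phi(r)$. Note that a far square meeting $A$ has $D_S\ge d/3$.

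It remains to integrate against $\tau=\nu-\sum_{S\text{ far}}\nu_S$. The maximal far squares cover $A$. On each of them $\tau$ has variation at most $14$ by \eqref{eqnu}, and each of them except $S_0$ has $\ell\le D_S<5\ell$. Therefore $|\tau|(\{r\le R<2r\})\le C$ for all $r$. If $S$ is not far, then $\tau(S)=\nu(S)$, so $|\tau(S)|\le14$ holds for all dyadic $S$. Covering $S_0\cap\{R<r/2\}$ by boundedly many disjoint dyadic squares inside $\{R<r\}$, we obtain $|\tau(\{R<r\})|\le C$.

For $a\in A$ with $R\ge y/2$ we have $g(z,a)\le18\Phi(R)$. So the far squares and the part of $\tau$ on $\{R\ge y/2\}$ together contribute at most
\begin{gather*}
C\sum_{m\ge0}\Phi(2^md/3)\le C\Phi(d)\big(1+\log^+(y/d)\big).
\end{gather*}
If $d\ge y/2$ we are done, because $t\ge\Phi(d)/4$ by \eqref{eqg}. If $d<y/2$, then $\Phi\le3$ and $t\ge\log(y/d)\ge\log2$, so the displayed bound is again at most $Ct$. On $\{R<y/2\}$ we have $g(z,a)=\log(y/2R)+O(1)$. The remaining integral is therefore at most
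\begin{gather*}
\int_d^{y/2}|\tau(\{R<r\})|\frac{\dd r}r+C|\tau|(\{R<y/2\})\le C\log(y/d)\le Ct.\qedhere
\end{gather*}
\end{proof}

It will be essential not to cancel too well. Seen from a distance, a cluster should act like one positive charge.

\begin{Lemma}\label{lempos}
Let $A\ne\varnothing$ be a finite set in the layer of height $h$ and in the disk $|a-x_0|\le2\ell$, $x_0\in\RR$. There are signs such that $f=\sum_{a\in A}\eps_ag(\cdot,a)$ satisfies $|f|\le C\max_ag(\cdot,a)$ in $\HH$ and
\begin{gather*}
\tfrac12h\le|z-x_0|^2\widehat f(z)\le C_1h\qquad\text{for }|z-x_0|\ge8\ell,
\end{gather*}
where $C_1$ is an absolute constant.
\end{Lemma}

\begin{proof}
For these $z$, \eqref{eqg} gives $h/2\le|z-x_0|^2g(z,a)/y\le4h$. Give the sign $+1$ to $\lceil8C_0\rceil+1$ points, or to all points if there are fewer, and apply Lemma~\ref{lemlayer} to the others.
\end{proof}

\begin{Lemma}\label{lemexp}
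Let $f$ be a finite real combination of functions $g(\cdot,a)$ with $|a-x_0|\le\ell$, $x_0\in\RR$. Put $R=|z-x_0|$ and suppose that $|\widehat f|\le WR^{-2}$ for $R=2\ell$. Then there is a real $q$ with $|q|\le2W$ such that
\begin{gather*}
|\widehat f(z)-qR^{-2}|\le CW\ell R^{-3}\qquad\text{and}\qquad|\nabla\widehat f(z)|\le CWR^{-3}\qquad\text{for }R\ge4\ell.
\end{gather*}
\end{Lemma}

\begin{proof}
For $z=x_0+Re^{i\vartheta}$ with $R>\ell$ we have $f=\sum_{m\ge1}q_mR^{-m}\sin m\vartheta$, and the hypothesis gives $|q_m|\le2W(2\ell)^{m-1}$. Divide by $y=R\sin\vartheta$ and take $q=q_1$. The estimates follow because $\sin m\vartheta/\sin\vartheta$ is bounded by $m$ and its derivative by $m^2$.
\end{proof}

\section{Cells and families}\label{seccells}

Let $\eta=2^{-N}$, where $N$ is a large absolute integer. The constants $c$, $C$ below do not depend on $\eta$, and we use the smallness of $\eta$ only finitely many times. We assume that the finite set $A$ is the union of sets $A_j$, $j\ge0$, where $A_j$ lies in the layer of height $h_j=\eta^{2j}h_0$ and $A_0\ne\varnothing$. On $\HH\cup\RR$ define
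\begin{gather*}
d_j(z)=\min_{a\in A_j}|z-\overline a|,\qquad m_j=\frac{h_j}{d_j^2},\qquad M_j=\max_{i\le j}m_i,\qquad
r_j=\min_{i<j}\eta^{j-i}d_i=\Big(\frac{h_j}{M_{j-1}}\Big)^{1/2}.
\end{gather*}
Here $d_j=\infty$ if $A_j$ is empty, and $r_j$ is used for $j\ge1$. It is the distance within which a point of layer $j$ dominates all points of earlier layers. The function $d_j$ is $1$-Lipschitz if $A_j\ne\varnothing$, and $r_j$ is $\eta$-Lipschitz. Since $d_i>h_i/2$, we have $h_j\le2\eta r_j$.

\subsection{The tree of cells}

For $j\ge1$, cover the real parts of $A_j$ from left to right by disjoint intervals
\begin{gather*}
Q=[x_Q,x_Q+\ell_Q),\qquad \ell_Q=r_Q/200,\qquad r_Q=r_j(x_Q),
\end{gather*}
where $x_Q$ is the smallest real part not yet covered. These are the \emph{cells} of layer $j$, and we put $h_Q=h_j$. The \emph{points of} $Q$ are the $a\in A_j$ with $\Re a\in Q$. They lie within $2\ell_Q$ of $x_Q$. The whole of $A_0$ is regarded as one more cell, the \emph{root}.

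For a cell $Q$ of layer $j\ge1$, choose $i<j$ and $a\in A_i$ for which the minimum defining $r_j(x_Q)$ is attained. The cell $P$ of $a$ is the \emph{parent} of $Q$, and
\begin{gather*}
r_Q=\eta^{j-i}\delta_Q,\qquad\text{where}\quad\delta_Q=|x_Q-a|=d_i(x_Q).
\end{gather*}
We call $Q$ an \emph{inner} child if $P$ is the root or $\delta_Q\le\ell_P$, and an \emph{outer} child otherwise.

Next cover the left endpoints of the inner children of $P$ from left to right by disjoint intervals $J=[x_J,x_J+\ell_J)$, where $x_J$ is the smallest endpoint not yet covered and $\ell_J=\eta d_i(x_J)$. These are the \emph{groups} of $P$. The inner children of $P$ with $x_Q\in J$ are the \emph{founders} of $J$. The \emph{family} $\cF_J$ consists of the founders, their outer children, the outer children of those, and so on. Every cell except the root belongs to exactly one family.

Finally, a cell $Q$ other than the root is \emph{close} to $z$ if $|z-x_Q|<32\ell_Q$, and a group $J$ is \emph{close} to $z$ if $|z-x_J|<20\ell_J$.

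\begin{Lemma}\label{lemgeo}
Let $P$ be a cell of layer $i$, $J$ a group of $P$, and $z\in\HH\cup\RR$.
\begin{enumerate}
\item[(a)] If $i\ge1$, the points and left endpoints of $P$ and of its descendants lie within $3r_P$ of $x_P$. The outer children of $P$ in layer $j$ satisfy $\sum h_Q\le C\eta^{j-i}h_i$. Moreover $|x_J-x_P|\le3\ell_P$ and $\ell_J\le\eta\ell_P$.
\item[(b)] The points and left endpoints of the founders of $J$ and of their descendants lie within $5\ell_J$ of $x_J$. Moreover $r_Q\le2\ell_J$ for $Q\in\cF_J$, and $\sum_{Q\in\cF_J}h_Q\le C\eta^2h_i$.
\item[(c)] In each layer $j\ge1$, at most $C$ cells satisfy $|z-x_Q|\le3r_Q$. At most $C$ groups of $P$ are close to $z$, and they have $d_i(x_J)\ge d_i(z)/2$. The other groups have $|z-x_J|\ge10\eta d_i(z)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) A child $Q$ satisfies
\begin{gather*}
|x_Q-x_P|\le\delta_Q+2\ell_P,\qquad \delta_Q\le r_i(x_Q)\le r_P+\eta|x_Q-x_P|.
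\end{gather*}
Hence
\begin{gather}\label{eqchild}
|x_Q-x_P|\le2r_P,\qquad r_Q\le2\eta r_P,
\end{gather}
and the first claim follows by induction from the last layer. Outer children in layer $j$ are disjoint and have $\ell_Q\ge c\eta^{j-i}r_P$. So there are at most $C\eta^{i-j}$ of them, each with $h_Q=\eta^{2(j-i)}h_i$. The last claim holds because $x_J$ is the left endpoint of an inner child.

(b) A founder in layer $j$ has $|\delta_Q-d_i(x_J)|\le\eta d_i(x_J)$. So $r_Q$ lies between $(1-\eta)\eta^{j-i-1}\ell_J$ and $(1+\eta)\eta^{j-i-1}\ell_J$. Together with (a) and \eqref{eqchild}, this gives the first two claims. There are at most $C\eta^{i+1-j}$ founders in layer $j$, so the heights of all founders add up to at most $C\eta^2h_i$. By (a), each further generation of outer children multiplies the total height by at most $C\eta$.

(c) By the Lipschitz property, the cells in question have $r_Q\in[r_j(z)/2,2r_j(z)]$, and the close groups have $d_i(x_J)\in[d_i(z)/2,2d_i(z)]$. Both counts follow from disjointness. For the other groups, $d_i(z)\le\ell_J/\eta+|z-x_J|\le|z-x_J|/(10\eta)$.
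\end{proof}

\subsection{The choice of the signs}

Let $f_P$ be the signed sum over the points of $P$ given by Lemma~\ref{lempos} with $x_0=x_P$ and $\ell=\ell_P$. For the root we use Lemma~\ref{lemlayer} instead. Going from the last layer to the root, we shall choose signs $s_Q$ and $s_J$ and define
\begin{gather}\label{eqGH}
H_J=\sum_{Q\in\cF_J}s_QG_Q,\qquad G_P=f_P+\sum_{J\text{ group of }P}s_JH_J.
\end{gather}
Thus $G_P$ is a signed sum over the points of $P$, of its inner children and of their descendants. For the root, it contains every point of $A$ exactly once. For every other cell the points involved lie within $4\ell_P$ of $x_P$ by Lemma~\ref{lemgeo}, and we shall maintain the inequality
\begin{gather}\label{eqinv}
\tfrac14h_P\le|z-x_P|^2\widehat G_P(z)\le(C_1+1)h_P,\qquad|z-x_P|\ge8\ell_P.
\end{gather}

Let $P$ be in layer $i$, and assume that the cells $Q$ of later layers have been treated. Let $\chi$ be $0$ on $[0,16]$, $1$ on $[32,\infty)$ and linear in between. With $\chi_Q(z)=\chi(|z-x_Q|/\ell_Q)$ put
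\begin{gather*}
K_Q=\chi_Q\widehat G_Q+(1-\chi_Q)\frac{h_Q}{\ell_Q^2},\qquad R_Q(z)=|z-x_Q|+\ell_Q,\qquad k_Q=\frac{h_Q}{R_Q^2}.
\end{gather*}
Then $K_Q(z)=\widehat G_Q(z)$ unless $Q$ is close to $z$. By \eqref{eqinv} and Lemma~\ref{lemexp}, $K_Q$ is locally Lipschitz on $\HH\cup\RR$, with
\begin{gather}\label{eqK}
ck_Q\le K_Q\le Ck_Q,\qquad|\nabla K_Q|\le Ck_Q/R_Q.
\end{gather}
For each group $J$ of $P$, choose the signs in $\cF_J$ layer by layer, earliest layer first, so that
\begin{gather}\label{eqgreedy}
s_QF_{j-1}(x_Q)\le0\quad\text{for $Q$ in layer $j$},\qquad\text{where}\quad
F_j=\sum_{Q\in\cF_J\text{ in layers}\le j}s_QK_Q.
\end{gather}
In words, each cell opposes the potential of the earlier members of its family.

By \eqref{eqinv} and Lemma~\ref{lemgeo}(b), $|\widehat H_J(z)|\le C\eta^2h_i|z-x_J|^{-2}$ for $|z-x_J|\ge10\ell_J$. Lemma~\ref{lemexp} with $\ell=5\ell_J$ gives a number $q_J$ with $|q_J|\le C\eta^2h_i$. Choose the signs $s_J$ from left to right so that all partial sums of $s_Jq_J$ are at most $\max_J|q_J|$ in modulus. We claim that
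\begin{gather}\label{eqfar}
\Big|\sum_{J\text{ not close to }z}s_J\widehat H_J(z)\Big|\le\frac{C\eta^2h_i}{D^2},\qquad
D=\min_{J\text{ not close to }z}|z-x_J|.
\end{gather}
Indeed, omitting the boundedly many close groups keeps the partial sums below $C\eta^2h_i$. Since $|z-x|^{-2}$ is unimodal in $x\in\RR$, summation by parts gives the bound for $\sum s_Jq_J|z-x_J|^{-2}$. For the error terms of Lemma~\ref{lemexp} we use
\begin{gather*}
\sum_{J\text{ not close to }z}\frac{\ell_J}{|z-x_J|^3}\le C\int_{x\in\RR,\ |z-x|\ge D/2}\frac{\dd x}{|z-x|^3}\le\frac C{D^2}.
\end{gather*}
If $i\ge1$ and $|z-x_P|\ge8\ell_P$, then by Lemma~\ref{lemgeo}(a) no group of $P$ is close and $D\ge|z-x_P|/2$. So Lemma~\ref{lempos} and \eqref{eqfar} give \eqref{eqinv} for $P$ when $\eta$ is small. This completes the construction.

\subsection{The estimate for one family}

The next lemma shows that the rule \eqref{eqgreedy} prevents the contributions of different layers from accumulating.

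\begin{Lemma}\label{lemfam}
Let $J$ be a group of a cell of layer $l$. If $\lambda\ge m_l(x_J)$ and $\lambda\ge k_Q(z)$ for all $Q\in\cF_J$, then
\begin{gather*}
\Big|\sum_{Q\in\cF_J}s_QK_Q(z)\Big|\le C\lambda.
\end{gather*}
\end{Lemma}

\begin{proof}
All cells in this proof belong to $\cF_J$, and functions without an argument are evaluated at $z$. Let $\sigma_j$ be the sum of $k_Q$ over layer $j$, and put $b_j=(h_j/\lambda)^{1/2}$. Then $b_j/b_i=\eta^{j-i}$, and $R_Q\ge b_j$ in layer $j$. Call a cell of layer $j$ \emph{wide} if $r_Q\ge b_j/8$, and \emph{narrow} otherwise. The founders are wide, because they have $\delta_Q\ge d_l(x_J)/2\ge b_l/2$.

So a narrow cell $Q$ is an outer child of some $P\in\cF_J$, say in layer $i$, and $\ell_P<\delta_Q<b_i/8\le R_P/8$. It follows that $R_Q\ge R_P-\delta_Q-3\ell_P\ge R_P/2$. By Lemma~\ref{lemgeo}(a),
\begin{gather}\label{eqnarrow}
\sum_{Q\text{ narrow, in layer }j}k_Q\le C\sum_{i<j}\eta^{j-i}\sigma_i.
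\end{gather}
Write $\sum'$ for sums over the wide cells of layer $j$. Their left endpoints are $cb_j$-separated, hence
\begin{gather}\label{eqwide}
\sideset{}{'}\sum_{R_Q\ge r}k_Q\le C\lambda b_j/r,\qquad r\ge b_j.
\end{gather}
From \eqref{eqnarrow} and \eqref{eqwide} we get by induction that $\sigma_j\le C\lambda$ for all $j$.

Next we show that for every $P$ in a layer $i<j$
\begin{gather}\label{eqcomm}
\sideset{}{'}\sum_Qk_Q\,|K_P(z)-K_P(x_Q)|\le C\eta^{(j-i)/2}\lambda k_P.
\end{gather}
Note that $b_j/R_P\le\eta^{j-i}$. If $R_Q\le R_P/2$, then the difference is at most $Ck_PR_Q/R_P$ by \eqref{eqK}. Applying \eqref{eqwide} in each dyadic range of $R_Q$, these cells contribute at most $C\lambda k_P(b_j/R_P)\log(2R_P/b_j)$, which is small enough. If $R_Q>R_P/2$, we bound the difference by $Ck_P+Ck_P(x_Q)$. The first term contributes at most $C\lambda k_Pb_j/R_P$ by \eqref{eqwide}. For the second term,
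\begin{gather*}
b_j/8\le r_Q\le\eta^{j-i}d_i(x_Q)\le2\eta^{j-i}R_P(x_Q),
\end{gather*}
so $R_P(x_Q)\ge b_i/16$. By the separation, $\sum'k_P(x_Q)\le Ch_i/(b_ib_j)$. As $k_Q\le4h_j/R_P^2$, the second term contributes at most $C\lambda k_Pb_j/b_i$. This proves \eqref{eqcomm}.

Suppose now that $F_{j-1}(z)\ge\lambda$. If $Q$ is in layer $j$ and $s_Q=1$, then \eqref{eqgreedy} gives
\begin{gather*}
\lambda\le F_{j-1}(z)-F_{j-1}(x_Q)\le\sum_{P\text{ in layers}<j}|K_P(z)-K_P(x_Q)|.
\end{gather*}
By \eqref{eqcomm} for the wide cells and \eqref{eqnarrow} for the narrow ones, the sum of $k_Q$ over the cells of layer $j$ with $s_Q=1$ is at most $C\sum_{i<j}\eta^{(j-i)/2}\sigma_i$. With \eqref{eqK} we conclude that
\begin{gather}\label{eqdrift}
F_j(z)-F_{j-1}(z)\le-c\sigma_j+C\sum_{i<j}\eta^{(j-i)/2}\sigma_i.
\end{gather}
Let $n$ be the last layer of the family and $p$ the largest index $p\le n$ with $F_{p-1}(z)<\lambda$. It exists because $F_l=0$. Then $F_p(z)\le\lambda+C\sigma_p\le C\lambda$, and \eqref{eqdrift} holds for $p<j\le n$. Summing gives
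\begin{gather*}
F_n(z)\le C\lambda-\big(c-C\eta^{1/2}\big)\sum_{j>p}\sigma_j+C\sum_{i\le p}\eta^{(p+1-i)/2}\sigma_i\le C\lambda
\end{gather*}
for small $\eta$. The same argument applies to $-F_n$.
\end{proof}

\section{Balancing for a fixed degree}\label{secmain}

We can now prove \eqref{eqintro}.

\begin{Theorem}\label{thmmain}
There is an absolute constant $C_*$ such that for every $n$ and all $\alpha_1,\ldots,\alpha_n\in\DD$ there are signs with
\begin{gather*}
\Big|\sum_{k=1}^n\eps_kg(z,\alpha_k)\Big|\le C_*\max_{1\le k\le n}g(z,\alpha_k),\qquad z\in\DD\setminus\{\alpha_1,\ldots,\alpha_n\}.
\end{gather*}
\end{Theorem}

\begin{proof}
Pass to $\HH$ and split the points into $2N$ classes according to $\lceil\log_2\Im a\rceil$ modulo $2N$. It suffices to treat one nonempty class, which has the form assumed in Section~\ref{seccells}. Let $u$ be the function $G_P$ of the root. Fix $z$ and put $t=\max_ag(z,a)$ and $M=\max_jm_j$, where again functions without an argument are evaluated at $z$. By \eqref{eqg}, $yM\le t$.

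Let $i_0=0$ and let $i_1<\cdots<i_s$ be the layers that contain a cell close to $z$. If $P$ is such a cell in layer $i$, then
\begin{gather}\label{eqjump}
d_i\le34\ell_P\le r_i/2,\qquad\text{hence}\qquad m_i\ge4M_{i-1}.
\end{gather}
So the numbers $M_{i_q}$ grow at least by a factor $4$ in each step, and $\sum_qM_{i_q}\le2M$.

We expand \eqref{eqGH} only near $z$. Call the root \emph{open}. Recursively, a close group of an open cell is open, and a close cell in the family of an open group is open. With the convention $K_P=0$ for the root,
\begin{gather}\label{eqexpand}
|\widehat u|\le\sum_{P\text{ open}}\Big(|\widehat f_P|+K_P+\Big|\sum_{\substack{J\text{ group of }P\\\text{not close}}}s_J\widehat H_J\Big|\Big)
+\sum_{J\text{ open}}\Big|\sum_{Q\in\cF_J}s_QK_Q\Big|.
\end{gather}
By Lemma~\ref{lemgeo}(c), each layer $i_q$ has at most $C$ open cells, and these have at most $C$ open groups.

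Let $P$ be open, in layer $i$. Then $K_P\le Cm_i$ by \eqref{eqjump}. The sum over the groups that are not close is at most $Cm_i$ by \eqref{eqfar} and Lemma~\ref{lemgeo}(c). We always have $|f_P|\le Ct$. Moreover $|f_P|\le Cym_i$ unless $h_i/4<y<2h_i$, because outside this range $|z-a|\ge|z-\overline a|/3$ for $a\in A_i$. The exception concerns at most one layer. Hence the first sum in \eqref{eqexpand} is at most $Ct/y$.

For an open group $J$ of a cell in layer $i_p$, put
\begin{gather*}
\lambda_J=\max\Big\{4m_{i_p},\ \max_{Q\in\cF_J}k_Q\Big\}.
\end{gather*}
In layer $j$ we have $d_j\le2R_Q$, so $k_Q\le4m_j$ and $\lambda_J\le4M$. By Lemmas~\ref{lemgeo}(c) and~\ref{lemfam}, it remains to show that $\sum_J\lambda_J\le CM$.

Suppose that $\lambda_J>4M_i$, where $i=i_q$ and $q>p$. We claim that $\cF_J$ contains a cell $P$ of layer $i$ with $|z-x_P|\le3r_P$. Write $r=r_i(z)$. Some $Q\in\cF_J$ has $k_Q>4M_i\ge4h_i/r^2$. It lies in a layer after $i$, and therefore $|z-x_Q|\le\eta r$. Among $Q$ and its ancestors, let $Q'$ be the earliest one in a layer after $i$. By Lemma~\ref{lemgeo}(a),
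\begin{gather*}
|x_Q-x_{Q'}|\le3r_{Q'}\le3\eta r_i(x_{Q'})\le3\eta(r+\eta|z-x_{Q'}|),
\end{gather*}
so $|z-x_{Q'}|\le5\eta r$. Now \eqref{eqjump} gives $d_i(x_{Q'})\le r/2+5\eta r<r_i(x_{Q'})$. Hence the parent $P$ of $Q'$ is not in a layer before $i$, so it is in layer $i$. As an ancestor of $Q$ in a layer after $i_p$, it belongs to $\cF_J$. By \eqref{eqchild}, $|z-x_P|\le5\eta r+2r_P$. Since $r\le r_P+\eta|z-x_P|$, this proves the claim.

The families are disjoint. So by Lemma~\ref{lemgeo}(c), for each $q$ at most $C$ open groups have $p<q$ and $\lambda_J>4M_{i_q}$. Assign to $J$ the largest $q>p$ with $\lambda_J>4M_{i_q}$, or $q=p$ if there is none. Each $q$ is assigned at most $C$ times, and $\lambda_J\le4M_{i_{q+1}}$, where $M_{i_{s+1}}$ means $M$. Therefore $\sum_J\lambda_J\le CM$.
\end{proof}

\begin{Remark}
If $n$ is odd and all $\alpha_k$ coincide, then $|u_n|\ge t_n$ everywhere for every choice of signs. So only the constant can be improved. Dividing by $1-|z|$ and letting $z$ tend to $\TT$, we also obtain
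\begin{gather*}
\Big|\sum_{k=1}^n\eps_k\frac{1-|\alpha_k|^2}{|z-\alpha_k|^2}\Big|\le C_*\max_{1\le k\le n}\frac{1-|\alpha_k|^2}{|z-\alpha_k|^2},\qquad z\in\TT.
\end{gather*}
\end{Remark}

Combining the theorem with \eqref{eqLambda} gives the following.

\begin{Corollary}
Given $\alpha_1,\ldots,\alpha_n\in\DD$, there is a choice of sides $\gamma$ such that for every $\mu$ and every $w\in\DD\setminus\{\alpha_1,\ldots,\alpha_n\}$
\begin{gather*}
\Lambda_{0n}^\gamma(w)\le\varrho_n(w)^{-C_*/2}\min_{\gamma'}\Lambda_{0n}^{\gamma'}(w),
\end{gather*}
where the minimum is taken over all $2^n$ choices.
\end{Corollary}

\begin{Corollary}\label{corHof}
Every Blaschke product, finite or infinite, is the product of two Blaschke products $B^+$ and $B^-$, possibly constant, such that for every $0<\delta<1$
\begin{gather*}
\delta^{C_*}|B^+(z)|\le|B^-(z)|\le\delta^{-C_*}|B^+(z)|\qquad\text{whenever}\quad\inf_k|\zeta_k(z)|\ge\delta.
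\end{gather*}
\end{Corollary}

\begin{proof}
Apply the theorem for every $n$ and take a subsequence along which each sign is eventually constant. Since $\sum_kg(z,\alpha_k)<\infty$, dominated convergence applies.
\end{proof}

The two sides need not receive equal shares. The next proof is the rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{Corollary}\label{corfrac}
For all $\alpha_1,\ldots,\alpha_n\in\DD$ and $\theta\in[-1,1]^n$ there are signs with
$\big|\sum_{k\le n}(\eps_k-\theta_k)g(\cdot,\alpha_k)\big|\le2C_*t_n$ in $\DD$.
\end{Corollary}

\begin{proof}
There are finitely many sign vectors, so by approximation we may assume that all $\theta_k+1$ are multiples of $2^{-p}$. Apply the theorem to the indices for which $\theta_k+1$ is an odd multiple, and add $2^{-p}$ times the resulting signs to these $\theta_k$. The sum changes by at most $2^{-p}C_*t_n$, and all $\theta_k+1$ become multiples of $2^{1-p}$ in $[0,2]$. Repeat this for $p-1,\ldots,0$.
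\end{proof}

\section{Newtonian sequences}\label{secnewton}

We now want one sequence of signs for all degrees. The following lemma is due to Beck \cite{Beck17}, who obtained a smaller exponent. We include the short pigeonhole argument for the form that we need.

\begin{Lemma}\label{lemBeck}
If $v_k(m)\in[-1,1]$ for $k,m\ge1$, then there are signs with $\big|\sum_{k\le n}\eps_kv_k(m)\big|\le Cm^8$ for all $n$ and $m$.
\end{Lemma}

\begin{proof}
By compactness we may consider finitely many vectors $v_k$. Take buffers of capacities $N_1=2^{16}$, $N_{s+1}=N_s^2$, and put the $v_k$ one at a time into the first buffer. An item in buffer $s$ will be a signed sum of at most $N_1\cdots N_{s-1}\le N_s$ of the $v_k$. When buffer $s$ is full, the coordinates of its $2^{N_s}$ subset sums lie in $[-N_s^2,N_s^2]$. Since $(3N_s^6)^{\sqrt{N_s}}<2^{N_s}$, two of these sums differ by at most $N_s^{-4}$ in each of the first $\sqrt{N_s}$ coordinates. Their difference becomes an item of buffer $s+1$, and the items that occur in it are removed. At the end, add up all remaining items. This defines the signs.

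The $n$th partial sum is a signed sum of the items that were in the buffers after step $n$. In coordinate $m$, buffer $s$ contributes at most $N_s^{-1}$ if $s\ge2$ and $N_s\ge m^4$, and at most $N_s^2$ in any case. The total is at most $N_1^2+2m^8+1$.
\end{proof}

\begin{Theorem}\label{thmnewton}
For every sequence $(\alpha_k)_{k\ge1}$ in $\DD$ there is a sequence of sides $\gamma$ such that
\begin{gather*}
|u_n(z)|\le C\Big(\min_{k\le n}|z-\alpha_k|\Big)^{-20},\qquad n\ge1,\quad z\in\DD.
\end{gather*}
Consequently, if $K\subset\DD$ is compact and disjoint from the closure of $\{\alpha_k\}$, there is a constant $C_K$ with $\Lambda_{mn}^\gamma(w)\le C_K\min_{\gamma'}\Lambda_{mn}^{\gamma'}(w)$ for all $\mu$, all $0\le m\le n$ and all $w\in K$.
\end{Theorem}

\begin{proof}
List the real and imaginary parts of the characters $a\mapsto\exp i(\xi_1\Re a+\xi_2\Im a)$, $\xi\in\ZZ^2$, in order of increasing $|\xi|$, and apply Lemma~\ref{lemBeck} to their values at the $\alpha_k$. The signed partial sums of the character $\xi$ are at most $C(1+|\xi|)^{16}$. Expanding in a Fourier series on $[-\pi,\pi]^2$, we get
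\begin{gather*}
\Big|\sum_{k\le n}\eps_kf(\alpha_k)\Big|\le C\|f\|_{C^{19}}
\end{gather*}
for all smooth $f$ supported in $|a|<2$.

Let $d=\min_{k\le n}|z-\alpha_k|$. Put $L(v)=\chi_1(|v|/d)\log|v|$, where $\chi_1$ is smooth, $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Take $f(a)=\chi_0(a)\big(L(1-\overline za)-L(a-z)\big)$, with a fixed cutoff function $\chi_0$ equal to $1$ on $\DD$. Since $|1-\overline z\alpha_k|\ge|z-\alpha_k|\ge d$, we have $f(\alpha_k)=g(z,\alpha_k)$ for $k\le n$. Also $\|f\|_{C^{19}}\le Cd^{-20}$, which gives the first claim. The second one follows from \eqref{eqLambda}.
\end{proof}

This bound is weaker than that of Theorem~\ref{thmmain}, and some loss is unavoidable.

\begin{Theorem}\label{thmno}
There is no constant $C'$ such that every finite sequence $\alpha_1,\ldots,\alpha_T$ in $\DD$ has signs with $|u_n|\le C't_n$ in $\DD$ for all $n\le T$.
\end{Theorem}

\begin{proof}
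Suppose that $C'$ exists, and pass to $\HH$. The proof of Corollary~\ref{corfrac} applies to all partial sums at once. So for all points $a_1,\ldots,a_T$ and every $\theta\in[-1,1]^T$ there are signs such that $v=\eps-\theta$ satisfies $\big|\sum_{k\le n}v_kg(\cdot,a_k)\big|\le2C't_n$ for all $n\le T$.

Fix $p\ge1$, put $h=3^{-p}/4$, and take
\begin{gather*}
a_k=ih+\sum_{l\ge0}2\omega_l(k)3^{-l-1},\qquad\text{where}\quad k=\sum_{l\ge0}\omega_l(k)2^l,\quad\omega_l(k)\in\{0,1\}.
\end{gather*}
For $0\le l<p$, a residue class modulo $2^l$ corresponds to an interval of length $3^{-l}$ in the construction of the Cantor set. Let $x_0$ be its midpoint. The points of the class lie within $\frac343^{-l}$ of $x_0$, and the others at distance at least $\frac323^{-l}$. On the half-circles about $x_0$ of radii $R=3^{-l}$ and $R=\frac543^{-l}$ we have $t_n\le40\cdot3^lh$ by \eqref{eqg}. The first sine coefficient of $\sum_{k\le n}v_kg(\cdot,a_k)$ on these half-circles is $2hX/R+bR$, where $X$ is the sum of the $v_k$, $k\le n$, in the class and $b$ does not depend on $R$. Eliminating $b$ gives
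\begin{gather}\label{eqAP}
|v_k+v_{k-2^l}+v_{k-2\cdot2^l}+\cdots|\le C'',\qquad k\le T,\quad0\le l<p,
\end{gather}
with $C''$ independent of $p$ and $T$. The cube $[-1,1]^T$ is thus covered by $2^T$ translates of the symmetric set $\Omega\subset\RR^T$ defined by \eqref{eqAP}. Hence $\operatorname{vol}\Omega\ge1$.

Let $0<s<1$, $v\in\Omega$ and $V(\xi)=\sum_kv_ke^{ik\xi}$. By \eqref{eqAP} and summation by parts, the Fourier coefficients of $V(\xi)/(1-se^{i2^l\xi})$ with indices $1,\ldots,T$ are at most $2C''$ in modulus. The later ones decrease by a factor $s$ every $2^l$ steps. For fixed $p$, $s$ and $T\to\infty$ this gives
\begin{gather*}
\frac1{2\pi}\int_0^{2\pi}|V|^2W\dd\xi\le4C''^2\big(T+O(1)\big),\qquad W(\xi)=\frac1p\sum_{l<p}\big|1-se^{i2^l\xi}\big|^{-2}.
\end{gather*}
So $\Omega$ lies in an ellipsoid given by the $T\times T$ Toeplitz matrix of $W$. By Szeg\H{o}'s theorem its determinant is at least $\Gamma^T$, where $\Gamma=\exp\frac1{2\pi}\int_0^{2\pi}\log W\dd\xi$. The unit ball of $\RR^T$ has volume at most $(2\pi e/T)^{T/2}$, and therefore $\Gamma\le8\pi eC''^2$.

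Since $W\ge1/4$, Fatou's lemma extends this bound to $s=1$. But $|1-e^{i\xi}|^{-2}$ is not integrable. By the ergodic theorem for $\xi\mapsto2\xi$, the function $W$ with $s=1$ tends to infinity almost everywhere as $p\to\infty$. By Fatou's lemma again $\Gamma\to\infty$, which is a contradiction.
\end{proof}

In Theorem~\ref{thmnewton} the side of a pole may depend on poles that come much later. This cannot be avoided either.

\begin{Proposition}
Let $L\ge0$, and suppose that a deterministic rule computes each $\eps_k$ from $\alpha_1,\ldots,\alpha_{k+L}$. Then there is a sequence with $|\alpha_k|\le1/2$ for which
\begin{gather*}
\max_{|z|=3/4}|u_n(z)|\ge\frac17\sqrt{\frac n{L+1}},\qquad n\ge1.
\end{gather*}
\end{Proposition}

\begin{proof}
Put $\alpha_k=0$ unless $L+1$ divides $k-1$. In the latter case $\sum_{j<k}\eps_j\alpha_j$ is already determined by $\alpha_1,\ldots,\alpha_{k-1}$, and we take $\alpha_k$ perpendicular to it with $|\alpha_k|=1/2$. Then $\big|\sum_{k\le n}\eps_k\alpha_k\big|\ge\frac12\sqrt{n/(L+1)}$. The coefficient of $e^{-i\vartheta}$ in the Fourier series of $u_n(\frac34e^{i\vartheta})$ is $\frac7{24}\sum_{k\le n}\eps_k\alpha_k$, and the result follows.
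\end{proof}

\section{Conclusion}

The sides of the poles do not affect the rational Szeg\H{o} quadrature, but they do affect approximation errors and resolvent decay, through the single function $u_n$. For a fixed degree, arbitrary points can be balanced as well as in the CMV case, up to an absolute constant in the exponent. A Newtonian sequence cannot always achieve this, but it can always keep $u_n$ bounded on compact sets away from the poles. A deterministic rule with bounded look-ahead, of which alternation is the simplest, cannot guarantee even that.

We have not tried to optimize $C_*$, which our proof makes large, or the exponent in Theorem~\ref{thmnewton}. We do not know whether a Newtonian choice can always keep $|u_n|$ below a constant $C(\delta)$ on the whole set $\{\varrho_n\ge\delta\}$, up to the unit circle.

\begin{thebibliography}{99}\small

\bibitem{Beck81} Beck J., Balancing families of integer sequences, \textit{Combinatorica} \textbf{1} (1981), 209--216.

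\bibitem{Beck17} Beck J., A discrepancy problem: balancing infinite dimensional vectors, in Number Theory -- Diophantine Problems, Uniform Distribution and Applications, Springer, Cham, 2017, 61--82.

\bibitem{BF} Beck J., Fiala T., ``Integer-making'' theorems, \textit{Discrete Appl. Math.} \textbf{3} (1981), 1--8.

\bibitem{BCL} Bultheel A., Cruz-Barroso R., Lasarow A., Orthogonal rational functions on the unit circle with prescribed poles not on the unit circle, \textit{SIGMA} \textbf{13} (2017), 090, arXiv:1707.09748.

\bibitem{BGHN} Bultheel A., Gonz\'alez-Vera P., Hendriksen E., Nj{\aa}stad O., Orthogonal rational functions, Cambridge University Press, Cambridge, 1999.

\bibitem{CMV} Cantero M.J., Moral L., Vel\'azquez L., Minimal representations of unitary operators and orthogonal polynomials on the unit circle, \textit{Linear Algebra Appl.} \textbf{408} (2005), 40--65.

\bibitem{CD} Cruz-Barroso R., Delvaux S., Orthogonal Laurent polynomials on the unit circle and snake-shaped matrix factorizations, \textit{J.~Approx. Theory} \textbf{161} (2009), 65--87.

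\bibitem{Gar} Garnett J.B., Bounded analytic functions, Academic Press, New York, 1981.

\bibitem{GFL} Guo S., Fang E.X., Lu J., Vector balancing via directional total variation, arXiv:2609.11189.

\bibitem{Hof} Hoffman K., Bounded analytic functions and Gleason parts, \textit{Ann. of Math.} \textbf{86} (1967), 74--111.

\bibitem{LSV} Lov\'asz L., Spencer J., Vesztergombi K., Discrepancy of set-systems and matrices, \textit{European J.~Combin.} \textbf{7} (1986), 151--160.

\bibitem{Vel} Vel\'azquez L., Spectral methods for orthogonal rational functions, \textit{J.~Funct. Anal.} \textbf{254} (2008), 954--986.

\bibitem{Yul97} Yulmukhametov R.S., Decomposition of entire functions into the product of two ``almost equal'' functions, \textit{Siberian Math.~J.} \textbf{38} (1997), 401--410.

\bibitem{Yul99} Yulmukhametov R.S., Solution of the Ehrenpreis factorization problem, \textit{Sb. Math.} \textbf{190} (1999), 597--629.

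\end{thebibliography}

\end{document}
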